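# CHAINING ACROSS DEPTH: A SHARP REPLACEMENT FOR THE BIAS-VARIANCE TRADE-OFF IN STATE-TRANSITION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must a deep model pay the sum of its bias and its variance? In the state-transition model of Sonoda, Hashimoto, Ishikawa and Ikeda, we show that it need not. We replace their bound by an integral, over all resolutions, of the best squared trade-off between bias and entropy (Theorem 1). The bound holds for a learner that outputs one network and knows neither the data distribution nor the decay of the bias. Each resolution is charged only for the depth that the target needs at that resolution (Theorem 2). This improves all four trade-off regimes. EL, EP and PL attain $n^{-1/2}$, and PP improves from $n^{-\beta/(2\beta+\gamma)}$ to $n^{-\min\{1/2,\beta/\gamma\}}$, with a logarithm at $\gamma=2\beta$. For every infinite finitely generated monoid and every bias law, the integral is the worst-case minimax excess risk up to constants, and its leading constant, one, cannot be lowered by any learner (Theorem 3). Empirical risk minimization stays at the old rates however its depth is chosen (Theorem 4).

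## 1 INTRODUCTION

Sonoda et al. (2025) describe a depth-$k$ network as a readout applied after at most $k$ state transitions. Their main theorem bounds the excess risk of empirical risk minimization (ERM) by an implementation error plus $\mathsf{bias}(k)+\mathsf{var}(k,n)$, with a variance controlled by the entropy of a word ball. Optimizing $k$ gives rates between $\sqrt{\log\log n/n}$ and $n^{-\beta/(2\beta+\gamma)}$. Their September 2026 revision keeps this sum and these rates. It adds a lower bound on the Rademacher complexity, but no lower bound on the risk of arbitrary learners.

The sum pays for the entropy of the full depth at every resolution. Yet a target with decaying bias is described coarsely by a shallow network, and its deeper approximations are small corrections. We determine how much this can save. Suppose for the moment that the depth-$k$ classes $\mathcal H_k$ are finite, with $|\mathcal H_0|=1$, and put $\mathsf{var}(k,n)^2=\log|\mathcal H_k|/n$. Then the sum can be replaced by

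$$\int_0^\infty\min\Big\{1,\ \inf_{k\ge0}\Big[\mathsf{var}(k,n)^2+\frac{\mathsf{bias}(k)^2}{2\tau^2}\Big]\Big\}\,d\tau . \tag{1}$$

We prove this with leading constant one, show that no learner can do better, and show that tuning the depth of ERM does not reach it.

Chaining is classical, and existing pointwise chaining bounds can produce upper bounds of this general shape with unspecified constants. A sharp inequality for Gaussian vectors is also known, and we use it. Our contributions are the sharp finite-sample oracle inequality under an unknown distribution and the matching lower bound for all learners. They rest on a multiscale Lindeberg comparison (Lemma 2) and a planted-tree estimate (Lemma 4). Appendix A gives the attributions.

## 2 SETTING

### 2.1 NETWORKS AND RISKS

Let $(\mathcal X,d)$ be a metric space, $F\subset C(\mathcal X,\mathcal X)$ a set of transitions, and $H$ a set of bounded continuous readouts. Let $B_k$ consist of the compositions of at most $k$ transitions, including the identity. Put $\mathcal H_k=H\circ B_k$. We write $d_\infty$ for the uniform distance between maps and $N$ for covering numbers.

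Inputs lie in a known measurable set $\mathcal X_0\subset\mathcal X$. Sonoda et al. take $\mathcal X_0=\mathcal X$. The sample $S$ consists of $n\ge2$ independent draws from an unknown law $P$ on $\mathcal X_0\times\mathbb R$. The loss $\ell$ takes values in $[0,b]$ and is 1-Lipschitz in the prediction. The population and empirical risks are $L$ and $\hat L$.

For predictors, $\|\cdot\|_\infty$ is the uniform norm on $\mathcal X_0$, $\|\cdot\|_2$ is the $L^2(P_X)$ norm, and $\|\cdot\|_S$ is its empirical version. For $K\ge1$ and a bounded measurable target $c$, put

$$\|f\|_{(K)}=\max\{\|f\|_2,\ \|f\|_\infty/K\},\qquad \mathsf{bias}_K(k)=\inf_{g\in\mathcal H_k}\|c-g\|_{(K)} .$$

The case $K=1$ is uniform approximation, which Sonoda et al. use to bound their model bias. Larger $K$ gives a weaker norm. The letter $C$ denotes a universal constant unless stated otherwise.

### 2.2 APPROXIMATION PROFILES

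Fix a list $u_1,u_2,\ldots$ of networks in $\bigcup_k\mathcal H_k$, with repetitions allowed. The *profile* of $c$ is the nonincreasing function

$$\Delta(m)=\min_{i\le e^m}\|c-u_i\|_{(K)},\qquad m\ge0 .$$

For any nonincreasing $\Delta:[0,\infty)\to[0,\infty)$, define

$$\psi(\tau)=\min\Big\{1,\inf_{m\ge0}\Big[\frac mn+\frac{\Delta(m)^2}{2\tau^2}\Big]\Big\},\qquad \mathcal I_n=\int_0^\infty\psi(\tau)\,d\tau,\qquad \mathcal J_n=\int_0^1\frac{\Delta(nx)}{x^{1/3}}\,dx .$$

If finite classes are listed in order of depth, then $\mathcal I_n$ is at most (1).

**Lemma 1** (Size of the Integrals). *With $\mathcal D_n=\int_0^1\Delta(nx)x^{-1/2}dx$,*

$$\mathcal I_n=\int_0^1\inf_{0\le x<y}\frac{\Delta(nx)}{\sqrt{2(y-x)}}\,dy,\qquad \frac{\mathcal D_n}{\sqrt2}\le\mathcal I_n\le\sqrt2\,\mathcal D_n,\qquad \mathcal J_n\le\mathcal D_n .$$

*Proof.* The displayed infimum is the length of the interval $\{\tau:\psi(\tau)\ge y\}$, which gives the identity. It is at least $\Delta(ny)/\sqrt{2y}$, and taking $x=y/2$ bounds it above. The last inequality holds pointwise. ∎

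Thus $\mathcal J_n=O(\mathcal I_n)$ always. Moreover $\mathcal J_n=o(\mathcal I_n)$ whenever $\mathcal D_n$ is carried by values $x=o(1)$.

### 2.3 PENALIZED RISK MINIMIZATION (LEARNING ALGORITHM)

Let $T=\{1,\ldots,\lfloor e^n\rfloor\}$ and $J=\lceil\log_2n\rceil$. Let $\kappa_i=\log\big(2i(1+\log i)^2\big)$, so that $\sum_ie^{-\kappa_i}\le1$. For $i,l\in T$ and $1\le j<J$, put

$$\omega_{il}=\sqrt{\frac{2(\kappa_i+\kappa_l+\sqrt n)}{n}},\qquad \hat\rho_{il}=\|u_i-u_l\|_S+\omega_{il}\|u_i-u_l\|_\infty,\qquad r_j(i)=\min_{l\le\exp(2^j)}\|u_i-u_l\|_\infty .$$

The penalty is

$$\widehat{\mathrm{pen}}(i)=\frac1{\sqrt n}\int_0^b\min_{l\in T}\Big[\kappa_l+\frac{\hat\rho_{il}^2}{2\tau^2}\Big]d\tau+320\sum_{1\le j<J}r_j(i)\Big(\frac{2^j}{n}\Big)^{2/3}. \tag{2}$$

A deep network is therefore cheap if earlier networks in the list imitate it well.

The learner selects $\hat\imath\in T$ minimizing $\hat L[u_i]+\widehat{\mathrm{pen}}(i)$ and returns an implementation $\hat h=\mathrm{embed}(u_{\hat\imath})$. The implementation error is $\varepsilon_{\rm imp}=\max_{i\in T}\|u_i-\mathrm{embed}(u_i)\|_\infty$.

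## 3 MAIN RESULTS

### 3.1 CHAINED BIAS-VARIANCE DECOMPOSITION

**Theorem 1** (Sharp Oracle Inequality across Depths). *Fix any list, distribution $P$, target $c$, and numbers $K\ge1$, $\eta\in(0,1]$, $\delta\in(0,1)$. With probability at least $1-\delta-2e^{-\sqrt n}$,*

$$L[\hat h]-L[c]\le\varepsilon_{\rm imp}+(1+\eta)\,\mathcal I_n+C\frac{K^2}{\eta^2}\Big(\mathcal J_n+b\sqrt{\frac{\log(2/\delta)}n}\Big). \tag{3}$$

*The learner does not depend on $P$, $c$, $K$, $\eta$ or $\delta$.*

The proof is in Appendix B. It needs no Lipschitz condition on readouts or transitions, and the target need not be a Bayes predictor. The implementation still enters only through $\varepsilon_{\rm imp}$.

### 3.2 DIAGONAL HIDDEN-OUTPUT DECOMPOSITION

Let $k_c(\varepsilon)=\min\{k:\mathsf{bias}_1(k)\le\varepsilon\}$ be the depth that $c$ needs at resolution $\varepsilon$.

**Theorem 2** (Each Resolution Pays for Its Own Depth). *Suppose the readouts are $L_H$-Lipschitz and bounded by $1$, and that $H$ and each $B_k$ are totally bounded in the uniform distances on $\mathcal X$. There is a list, depending only on $H$, $F$ and $\mathcal X_0$, with the following property. For every $P$ and every $c$ with $\|c\|_\infty\le1$, with probability at least $1-\delta-2e^{-\sqrt n}$,*

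$$\begin{aligned}L[\hat h]-L[c]\le{}&\varepsilon_{\rm imp}+C\int_0^1 1\wedge\sqrt{\frac{\log N(H,\varepsilon)}n}\,d\varepsilon\\&+C\int_0^1 1\wedge\sqrt{\frac{\log N(B_{k_c(\varepsilon)},d_\infty,\varepsilon/L_H)}n}\,d\varepsilon+C(1+b)\sqrt{\frac{\log(2/\delta)}n}.\end{aligned} \tag{4}$$

*The second integrand is read as $1$ if no depth achieves accuracy $\varepsilon$.*

The proof is in Appendix C. If $c$ is a nearly optimal element of $\mathcal H_k$, then $k_c(\varepsilon)\le k$. Hence, up to constants and the confidence term, (4) contains the combination of Theorems 1 and 4 of Sonoda et al. for every $k$, including their model bias measured as a risk gap.

*Remark 1.* The Rademacher complexity $\hat{\mathfrak R}_S(\mathcal H_k)$ can be smaller than a uniform entropy integral. That advantage can be retained. Let $\hat f_k$ be the ERM over $\mathcal H_k$, and compare

$$\hat L[u_{\hat\imath}]+\widehat{\mathrm{pen}}(\hat\imath)\qquad\text{with}\qquad\hat L[\hat f_k]+2\hat{\mathfrak R}_S(\mathcal H_k).$$

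Up to the confidence term, each score bounds the risk of its own network. The proof of Theorem 1 bounds the first score, and Hoeffding's inequality bounds the second by $\inf_{\mathcal H_k}L+2\hat{\mathfrak R}_S(\mathcal H_k)$. The network with the smaller score therefore obeys both (3) and the original Rademacher bound, up to the confidence term and its own implementation error.

## 4 LOWER BOUNDS FOR EVERY GROWTH RATE

Let $\mathsf G$ be any infinite monoid with a fixed finite generating set, and let $V_k$ be the size of its word ball of radius $k$. Fix $K\ge1$ and a *bias law*

$$1/K=\varepsilon_0\ge\varepsilon_1\ge\cdots\ge0 .$$

In this section, $\mathcal I_n$ and $\mathcal J_n$ refer to the profile $\Delta(m)=\min\{\varepsilon_k:\log V_k\le m\}$. Then $\mathcal I_n$ is exactly (1), with squared variance $\log V_k/n$ and bias $\varepsilon_k$.

An *instance* consists of an action of $\mathsf G$ by continuous maps on a metric space, an input set, a single Lipschitz readout with values in $[-1,1]$, and a loss with $b=2$. A pair $(P,c)$ is *admissible* if $\mathsf{bias}_K(k)\le\varepsilon_k$ for all $k$. Define

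$$\mathcal M_n=\sup_{\text{instances}}\ \inf_{\hat g}\ \sup_{(P,c)\text{ admissible}}\big(\mathbb E\,L[\hat g]-L[c]\big).$$

The infimum includes randomized learners and learners whose outputs are not networks.

**Theorem 3** (Minimax Excess Risk). *For every such monoid and bias law, every $n\ge2$ and every $\eta\in(0,1]$,*

$$C_K^{-1}\,\mathcal I_n\le\mathcal M_n\le C_K\,\mathcal I_n, \tag{5}$$

$$(1-\eta)\frac{K^2-1}{K^2+1}\,\mathcal I_n-C_{K,\eta}\big(\mathcal J_n+n^{-1/2}\big)\le\mathcal M_n\le(1+\eta)\,\mathcal I_n+C_{K,\eta}\big(\mathcal J_n+n^{-1/2}\big). \tag{6}$$

*The constants depend only on their subscripts. The lower bounds hold even if $P_X$ is known.*

The proof is in Appendix D. For fixed $K$, whenever $\mathcal J_n+n^{-1/2}=o(\mathcal I_n)$, it gives

$$\frac{K^2-1}{K^2+1}\le\liminf\frac{\mathcal M_n}{\mathcal I_n}\le\limsup\frac{\mathcal M_n}{\mathcal I_n}\le1 . \tag{7}$$

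Section 6 exhibits such cases for every $K$. Letting $K$ grow shows that the factor $1+\eta$ in Theorem 1 cannot be replaced by any number below one, whatever the learner and whatever constant multiplies the remainder.

**Theorem 4** (No Choice of Depth Rescues ERM). *Let $K=1$ and $\log V_1<n\varepsilon_1^2$. There are an instance and an admissible pair for which the following holds with probability at least $1/C$. At every depth $j\ge0$, every empirical risk minimizer $\hat f_j$ over $\mathcal H_j$ satisfies*

$$L[\hat f_j]-L[c]\ge\frac1C\min_{k\ge0}\Big(\varepsilon_k+\sqrt{\frac{\log V_k}n}\Big).$$

The proof is in Appendix E. The event covers all depths at once, so it also covers any data-dependent choice of depth.

## 5 THE FOUR REGIMES

Take the setting of Theorem 2 with a bounded state space and $\log N(H,\varepsilon)\lesssim\log(2/\varepsilon)$. The first letter of a regime describes the uniform bias: E for $O(e^{-\alpha k})$ and P for $O(k^{-\beta})$. The second describes the growth:

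$$\text{L: }\log N(B_k,d_\infty,\varepsilon)\lesssim\log(2+k/\varepsilon),\qquad \text{P: }\log N(B_k,d_\infty,\varepsilon)\lesssim k^\gamma+\log(2+1/\varepsilon).$$

The two bias laws give $k_c(\varepsilon)\lesssim\log(2/\varepsilon)$ and $k_c(\varepsilon)\lesssim\varepsilon^{-1/\beta}$. In EL, EP and PL, the entropy in (4) is at most a power of $\log(2/\varepsilon)$, so its square root is integrable. In PP, the hidden term is of order at most $n^{-1/2}+\int_0^1 1\wedge(\varepsilon^{-\gamma/(2\beta)}n^{-1/2})\,d\varepsilon$. This gives Table 1.

Table 1: Orders of the excess-risk bounds, without the implementation error.

| Regime | Sonoda et al., at the best depth | Theorem 2 |
|---|---|---|
| EL | $\sqrt{\log\log n/n}$ | $n^{-1/2}$ |
| EP | $\sqrt{(\log n)^\gamma/n}$ | $n^{-1/2}$ |
| PL | $\sqrt{\log n/n}$ | $n^{-1/2}$ |
| PP, $\gamma<2\beta$ | $n^{-\beta/(2\beta+\gamma)}$ | $n^{-1/2}$ |
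| PP, $\gamma=2\beta$ | $n^{-1/4}$ | $n^{-1/2}\log n$ |
| PP, $\gamma>2\beta$ | $n^{-\beta/(2\beta+\gamma)}$ | $n^{-\beta/\gamma}$ |

Parametric layers may add powers of $\log(2+k/\varepsilon)$ to the growth law. These leave the $n^{-1/2}$ entries unchanged and add logarithms in the last two rows.

Both columns are sharp for every finitely generated monoid with $\log V_k\asymp\log(1+k)$ or $\log V_k\asymp k^\gamma$ (finite generation forces $\gamma\le1$). The middle column is sharp for ERM by Theorem 4, and the last is sharp for all learners by Theorem 3.

## 6 EXAMPLES

Both examples use the free monoid on $r\ge2$ letters, which models a computation that chooses one of $r$ operations at each step.

### 6.1 GEOMETRICALLY CONVERGENT COMPUTATION (EP)

Let $\varepsilon_k=\lambda^k/K$ with $0<\lambda<1$, and let $r\to\infty$ with $n/\log r\to\infty$. Here $k\log r\le\log V_k\le k\log(r+1)$. Since $\varepsilon_k^2$ is convex in $k$,

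$$\int_0^\infty\inf_k\Big[kv+\frac{\varepsilon_k^2}{2\tau^2}\Big]d\tau=\sum_{k\ge1}\int_0^\infty\min\Big\{v,\frac{\varepsilon_{k-1}^2-\varepsilon_k^2}{2\tau^2}\Big\}d\tau=\sum_{k\ge1}\sqrt{2v(\varepsilon_{k-1}^2-\varepsilon_k^2)} .$$

As $v\to0$, the truncation at $1$ is negligible, by rescaling $\tau$ and monotone convergence. Hence

$$\mathcal I_n\sim\frac1K\sqrt{\frac{1+\lambda}{1-\lambda}\cdot\frac{2\log r}n},\qquad \mathcal J_n=O\big((\log r/n)^{2/3}\big).$$

So (7) applies. Unlimited depth costs only the factor $\sqrt{(1+\lambda)/(1-\lambda)}$ over the usual bound for choosing among $r$ predictors of size $1/K$.

### 6.2 SLOWLY CONVERGENT COMPUTATION (CRITICAL PP)

Fix $r$ and let $\varepsilon_k=(k+1)^{-1/2}/K$. Then $\Delta(m)\sim K^{-1}\sqrt{\log r/m}$. As $ny\to\infty$, the infimum in Lemma 1 is asymptotically attained at $x=y/2$. Therefore

$$\mathcal I_n\sim\frac{\sqrt{2\log r}}K\cdot\frac{\log n}{\sqrt n},\qquad\mathcal J_n=O(n^{-1/2}).$$

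Again (7) applies. The optimized bias-variance sum is of order $n^{-1/4}$.

## 7 CONCLUSION

In the worst case, the sum of bias and variance describes ERM, while the integral (1) describes the best learner. Exponential bias decay and slow growth are not needed for the parametric rate. Even a free monoid permits it once the bias decays like $k^{-\beta}$ with $\beta>1/2$.

The results have limits. The faster rates use approximation in a norm, rather than a risk gap alone. The learner is not computationally efficient. The lower bounds concern the worst action and input set of a monoid. The leading constants in (7) meet as $K\to\infty$, and for $K=1$ we determine the minimax risk only up to universal factors.

## A LITERATURE OVERVIEW

**Depth and model selection.** The state-transition model, the implementation error and the four regimes are due to Sonoda et al. (2025). Classical penalization adapts to the best sum of approximation and estimation errors (Barron et al., 1999). Rakhlin et al. (2017) show that discretizing at a single scale can be suboptimal in misspecified regression.

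**Pointwise chaining.** If the bias law is known, the orders in the last column of Table 1 follow by applying Dudley's (1967) method to the class of targets. Audibert and Bousquet (2007) and Li and Xu (2026, Theorem 2) give chaining bounds that vary with the hypothesis. These are the closest upper bounds to ours, and the idea of a hypothesis-dependent chaining penalty comes from this line. The bound of Li and Xu has an unspecified leading constant and an additive term of order $\sqrt{\log\log n/n}$.

**Information integrals.** Liu (2025) uses integrals of the form (1) to characterize Gaussian suprema up to constants, and Zadik (2026) relates these suprema to integrated estimation error. The sharp Gaussian inequality (10) below is from [IMMSE, Theorem 2.1]. We claim no novelty for it.

**Comparison and planting.** The Lindeberg argument for a single soft maximum is due to Chatterjee (2005); see also Chernozhukov et al. (2014). Nested soft maxima are familiar from spin glasses and from multilevel entropic regularization (Asadi and Abbe, 2019). Our hard instance is modeled on Derrida's (1985) tree, and its analysis uses the soft-covering idea of Wyner (1975) and Han and Verdú (1993).

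**This paper.** To our knowledge, the oracle inequality with optimal leading constant, its converse for every growth function and bias law in Section 4, and the separation from ERM at all depths are new.

## B PROOF OF THEOREM 1

### B.1 A MULTISCALE LINDEBERG COMPARISON

**Lemma 2.** *Let $\mathcal A_0=\{T\},\mathcal A_1,\ldots,\mathcal A_J$ be successively finer partitions of a finite set, ending in singletons, with $2^{J-1}\le n$. Suppose each cell of $\mathcal A_j$, $j<J$, has at most $\exp(3\cdot2^j)$ children. Let $\xi$ be a bounded centered random vector in $\mathbb R^T$ whose oscillation on each such cell $A$ is at most $r_A>0$. Write $A_j(t)$ for the cell containing $t$, and put*

$$R(t)=\sum_{0\le j<J}r_{A_j(t)}(2^j/n)^{2/3}.$$

*Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$, and let $G$ be centered Gaussian with the same covariance. For every $a\in\mathbb R^T$,*

$$\mathbb E\max_t\Big[\frac1n\sum_{i\le n}\xi_i(t)-a(t)-40R(t)\Big]\le\mathbb E\max_t\Big[\frac{G(t)}{\sqrt n}-a(t)\Big].$$

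*Proof.* Put $\theta_j=(2^j/n)^{1/3}$. Then $\sum_{j<J}\theta_j\le5$ and $\sum_{j<i}\theta_j\le4\theta_i$.

**Smoothing.** At level $J$ set $\Phi_{\{t\}}(x)=x(t)$. For $A\in\mathcal A_j$ with $j<J$ and children $\mathrm{ch}(A)$, set $\lambda_A=\theta_j/(10r_A)$ and

$$\Phi_A(x)=\frac1{\lambda_A}\log\Big(\frac1{|\mathrm{ch}(A)|}\sum_{A'\in\mathrm{ch}(A)}e^{\lambda_A\Phi_{A'}(x)}\Big).$$

These functions are smooth, convex and monotone, and they commute with adding constants. Let $\Phi$ be the function at the root. Following the path to $t$ loses at most $3\cdot2^j/\lambda_A=30n\theta_j^2r_A$ at level $j$. Hence

$$\max_t[x(t)-30nR(t)]\le\Phi(x)\le\max_tx(t). \tag{8}$$

The gradient of $\Phi$ at $x$ is a probability measure $\mu_x$ on $T$. It is obtained by moving from each cell $A$ to a child $A'$ with probability proportional to $e^{\lambda_A\Phi_{A'}(x)}$.

**Stability.** Call $z$ *tame* if its oscillation on each $A$ is at most $2r_A$. For every child $A'$ of $A$, the increment $\Phi_{A'}(x+z)-\Phi_{A'}(x)$ lies between $\min_Az$ and $\max_Az$. A tame perturbation therefore changes each transition probability at level $j$ by a factor of at most $e^{\theta_j/5}$. Multiplying along the path gives

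$$e^{-1}\mu_x\le\mu_{x+z}\le e\,\mu_x . \tag{9}$$

**Third derivative.** For tame $z$, put $\phi_A(s)=\Phi_A(x+sz)$. Let $E_A$ average over the children with their transition probabilities at $x+sz$. Differentiation gives

$$\phi_A'=E_A\phi'_{A'},\qquad \phi_A''=E_A\phi''_{A'}+\lambda_A\mathrm{Var}_A(\phi'_{A'}),$$

$$\phi_A'''=E_A\phi'''_{A'}+3\lambda_A\mathrm{Cov}_A(\phi'_{A'},\phi''_{A'})+\lambda_A^2E_A(\phi'_{A'}-\phi'_A)^3 .$$

We have $|\phi'_{A'}-\phi'_A|\le2r_A$. With $t\sim\mu_{x+sz}$, the second identity yields, for $A\in\mathcal A_j$,

$$0\le\phi_A''\le0.4\,\mathbb E\Big[\sum_{j\le i<J}\theta_ir_{A_i(t)}\Bigm|t\in A\Big].$$

The covariance is at most $2r_AE_A\phi''_{A'}$ in absolute value. Iterating the third identity from the root gives

$$|\phi_T'''|\le\mathbb E\sum_{j<J}\Big[0.24\,\theta_j\sum_{j<i<J}\theta_ir_{A_i(t)}+0.08\,\theta_j^2r_{A_j(t)}\Big]\le1.04\,\mu_{x+sz}(R).$$

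**Replacement.** Let $\xi^*=(\xi_1+\xi_2)/\sqrt2$. Both $\xi$ and $\xi^*$ are tame, and their first two moments agree. For $0<s\le1$, Taylor's formula and (9) give

$$\mathbb E\Phi(x+s\xi)-\mathbb E\Phi(x+s\xi^*)\le\frac{2\cdot1.04\,e}{6}s^3\mu_x(R)\le s^3\mu_x(R).$$

By convexity and (9), adding the vector $es^3R$ to $x+s\xi^*$ increases $\Phi$ by at least $s^3\mu_x(R)$. Thus, for every $x$,

$$\mathbb E\Phi(x+s\xi)\le\mathbb E\Phi(x+s\xi^*+es^3R).$$

Put $W_l=2^{-l/2}\sum_{i\le2^ln}\xi_i$. Replacing its summands one at a time, with $s=2^{-l/2}$, gives

$$\mathbb E\Phi(x+W_l)\le\mathbb E\Phi(x+W_{l+1}+en2^{-l/2}R).$$

Now $e\sum_{l\ge0}2^{-l/2}<10$. Also $W_l$ converges in law to $\sqrt nG$ with bounded second moments, and $\Phi$ is Lipschitz. Hence $\mathbb E\Phi(x+W_0)\le\mathbb E\Phi(x+\sqrt nG+10nR)$. Take $x=-na-10nR$, apply (8), and divide by $n$. ∎

### B.2 THE GAUSSIAN INPUT

Let $X\in\mathbb R^p$ be finitely supported and arbitrarily coupled with a standard Gaussian $Z$. Let $Z'$ be an independent standard Gaussian. Then [IMMSE, Theorem 2.1] gives

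$$\mathbb E\langle X,Z\rangle\le\int_0^\infty I(\tau)\,d\tau,\qquad I(\tau)=I(X;X+\tau Z'), \tag{10}$$

where $I(\cdot\,;\cdot)$ is mutual information.

For the reader's convenience, we derive (10) from the evolution variational inequality for heat flow (Ambrosio et al., 2008, Chapter 11). Write $\mathsf N_v=N(0,v\,\mathrm{Id})$, and let $\mathsf h$ be differential entropy. For laws $\mu,\mu'$ with finite second moments and $\mathsf h(\mu')$ finite, that inequality states

$$W_2^2(\mu*\mathsf N_v,\mu')-W_2^2(\mu,\mu')\le v\,[\mathsf h(\mu*\mathsf N_v)-\mathsf h(\mu')].$$

Let $M(\tau)$ be the largest expected inner product between $X+\tau Z'$ and a standard Gaussian, over all couplings. For $\sigma>\tau$, take $\mu$ to be the law of $X+\tau Z'$, $v=\sigma^2-\tau^2$ and $\mu'=\mathsf N_{\sigma^2}$. Expanding the squares gives

$$M(\tau)-M(\sigma)\le\frac{\sigma^2-\tau^2}{2\sigma}\,(I(\sigma)-p).$$

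The function $I$ is bounded and monotone. Summing over finer and finer uniform partitions of $[0,U]$ gives $M(0)\le M(U)-pU+\int_0^UI$. Finally $M(U)\le\sqrt{p(\mathbb E|X|^2+pU^2)}$, and letting $U\to\infty$ proves (10).

**Lemma 3.** *Let $(G_i)_{i\in T}$ be centered Gaussian with variances at most $b^2/4$, and suppose $\mathbb E(G_i-G_l)^2\le\rho_{il}^2$. Then*

$$\mathbb E\max_i\Big[G_i-\int_0^b\min_l\Big(\kappa_l+\frac{\rho_{il}^2}{2\tau^2}\Big)d\tau\Big]\le\frac b8 .$$

*Proof.* Write $G_i=\langle t_i,Z\rangle$, and let $X$ be the vector $t_i$ at a maximizing index. For any probability measure $Q$, we have $I(\tau)\le\mathbb E\,\mathrm{KL}(N(X,\tau^2\mathrm{Id})\,\|\,Q)$.

For $\tau\le b$, choose a mixture $Q$ that dominates every $e^{-\kappa_l}N(t_l,\tau^2\mathrm{Id})$. This gives $I(\tau)\le\mathbb E\min_l[\kappa_l+|X-t_l|^2/(2\tau^2)]$. For $\tau>b$, choose $Q=\mathsf N_{\tau^2}$, which gives $I(\tau)\le b^2/(8\tau^2)$. Now apply (10). ∎

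### B.3 THE PENALTY CONTROLS EVERY NETWORK

Put $f_i(x,y)=\ell(u_i(x),y)$ and $\xi(i)=L[u_i]-f_i(X,Y)$. Then $\mathrm{Var}\,\xi(i)\le b^2/4$ and $\mathrm{Var}(\xi(i)-\xi(l))\le\|u_i-u_l\|_2^2$.

For $1\le j<J$, let $\pi_j(i)$ attain the minimum defining $r_j(i)$. Let $\bar r_j(i)$ be the smallest of $b,b/2,\ldots,b2^{-j}$ that is at least $b\wedge r_j(i)$. Then

$$\sup|f_i-f_{\pi_j(i)}|\le\bar r_j(i)\le2r_j(i)+b2^{-j}.$$

Let $\mathcal A_j$ partition $T$ according to the values $(\pi_s,\bar r_s)_{1\le s\le j}$. Let $\mathcal A_J$ consist of singletons, and put $\bar r_0=b$. A cell of level $j$ has at most $(j+2)\exp(2^{j+1})\le\exp(3\cdot2^j)$ children. This also holds at $j=J-1$, since $|T|\le\exp(2^J)$.

The oscillation of $\xi$ on a cell of level $j$ is at most $r_A=4\bar r_j$. Consequently

$$40R(i)\le320\sum_{1\le j<J}r_j(i)(2^j/n)^{2/3}+800\,bn^{-2/3}.$$

Let $\mathrm{pen}$ be the deterministic penalty obtained from (2) by replacing $\hat\rho_{il}$ with $\|u_i-u_l\|_2$. Lemmas 2 and 3 give

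$$\mathbb E\max_i\big(L[u_i]-\hat L[u_i]-\mathrm{pen}(i)\big)\le Cb/\sqrt n .$$

Changing one observation changes this maximum by at most $b/n$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$L[u_i]\le\hat L[u_i]+\mathrm{pen}(i)+Cb\sqrt{\log(2/\delta)/n}\qquad\text{for all }i\in T. \tag{11}$$

Next fix $i,l$, and put $g=u_i-u_l$ and $w=\omega_{il}\|g\|_\infty$. Apply to $g(X)^2$ Bernstein's inequality and the sub-Gaussian lower tail for nonnegative variables, using $\mathbb Eg^4\le\|g\|_\infty^2\|g\|_2^2$. Outside an event of probability $2e^{-\kappa_i-\kappa_l-\sqrt n}$,

$$\|g\|_2^2-w\|g\|_2\le\|g\|_S^2\le\|g\|_2^2+w\|g\|_2+w^2 .$$

This implies $\big|\|g\|_S-\|g\|_2\big|\le w$. By a union bound, with probability at least $1-2e^{-\sqrt n}$,

$$\|u_i-u_l\|_2\le\hat\rho_{il}\le(1+2K\omega_{il})\|u_i-u_l\|_{(K)}\qquad\text{for all }i,l\in T. \tag{12}$$

In particular $\mathrm{pen}\le\widehat{\mathrm{pen}}$. Fix any deterministic $i_*\in T$. Combine (11), (12), the definition of $\hat\imath$, and Hoeffding's inequality for $u_{i_*}$. With probability at least $1-\delta-2e^{-\sqrt n}$, (12) holds and

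$$L[u_{\hat\imath}]\le L[u_{i_*}]+\widehat{\mathrm{pen}}(i_*)+Cb\sqrt{\log(2/\delta)/n}. \tag{13}$$

### B.4 THE PENALTY OF A GOOD COMPARATOR

Put $m=\eta^2n/K^2\le n$. If $m<\sqrt n$, the last term of (3) exceeds $b$ and there is nothing to prove. So assume $m\ge\sqrt n$.

Choose $i_*\le e^m$ attaining $\Delta_*=\Delta(m)$. The Lipschitz property of the loss and the monotonicity of $\Delta$ give

$$L[u_{i_*}]-L[c]\le\Delta_*\le(n/m)^{2/3}\mathcal J_n\le(K/\eta)^2\mathcal J_n . \tag{14}$$

Since $2\log(1+x)\le\eta x+2\log(2/\eta)$, we have $\kappa_l\le(1+\eta)\log l+3/\eta$. The same bound with $\eta=1$ shows that $\kappa_l\le5m$ for $l\le e^m$. For these indices, $\omega_{i_*l}\le5\eta/K$.

Use (12) and rescale $\tau$ by $\sqrt n$. The first term of $\widehat{\mathrm{pen}}(i_*)$ is then at most

$$\frac{3b}{\eta\sqrt n}+(1+10\eta)^2\int_0^\infty\psi_*(\tau)\,d\tau,\qquad \psi_*(\tau)=\min_{l\le e^m}\Big[\frac{\log l}n+\frac{\|u_{i_*}-u_l\|_{(K)}^2}{2\tau^2}\Big].$$

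We claim that

$$\psi_*(\tau)\le(1+\eta)\psi(\tau)+\min\Big\{\frac mn,\frac{\Delta_*^2}{\eta\tau^2}\Big\}. \tag{15}$$

Taking $l=i_*$ gives $\psi_*\le m/n$, so it suffices to prove (15) with the second entry of the minimum. The function $\psi$ is the infimum of $1$ and the numbers $\log l/n+\|c-u_l\|_{(K)}^2/(2\tau^2)$. The candidate $1$ and the candidates with $l>e^m$ are at least $m/n\ge\psi_*$. For $l\le e^m$, use

$$\|u_{i_*}-u_l\|_{(K)}^2\le(1+\eta)\|c-u_l\|_{(K)}^2+2\Delta_*^2/\eta .$$

This proves (15). Its last term has integral $2\Delta_*\sqrt{m/(n\eta)}\le2\Delta_*$.

For the second term of the penalty, $r_j(i_*)=0$ if $2^j\ge m$. Otherwise $r_j(i_*)\le K(\Delta(2^j)+\Delta_*)\le2K\Delta(2^j)$. Integrating over the intervals $[2^{j-1}/n,2^j/n]$ shows that

$$\sum_{1\le j<J}\Delta(2^j)(2^j/n)^{2/3}\le2\mathcal J_n .$$

Insert these bounds and (14) into (13), and use $L[\hat h]\le L[u_{\hat\imath}]+\varepsilon_{\rm imp}$. This gives (3) with leading factor $(1+10\eta)^3\le1+1330\eta$. Replacing $\eta$ by $\eta/1330$ completes the proof. ∎

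## C PROOF OF THEOREM 2

For each integer $s\ge0$, choose nested finite sets $A_{s,0}\subset A_{s,1}\subset\cdots$, where $A_{s,k}$ is a maximal subset of $\mathcal H_k$ with pairwise uniform distances greater than $2^{-s}$. Then $A_{s,k}$ covers $\mathcal H_k$ at radius $2^{-s}$. Composing covers of $H$ and $B_k$ gives

$$|A_{s,k}|\le N(H,2^{-s-2})\,N(B_k,d_\infty,2^{-s-2}/L_H).$$

Enumerate $\bigcup_kA_{s,k}$ in order of $k$, repeating entries if the union is finite. Place its $l$-th entry at position $2^s(2l-1)$ of the list.

Given $0<\varepsilon\le1/4$, choose $s$ with $\varepsilon\le2^{-s-2}<2\varepsilon$. Some element of $A_{s,k_c(\varepsilon)}$ is within $9\varepsilon$ of $c$. The logarithm of its position is at most

$$m(\varepsilon)=\log N(H,\varepsilon)+\log N(B_{k_c(\varepsilon)},d_\infty,\varepsilon/L_H)+\log(1/\varepsilon).$$

Thus $\Delta(m(\varepsilon))\le9\varepsilon$ for $K=1$. Put $m(\varepsilon)=\infty$ if no depth achieves accuracy $\varepsilon$. Since $\Delta\le2$, Fubini's theorem gives

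$$\mathcal D_n=2\int_0^2\big|\{x\in[0,1]:\Delta(nx)>t\}\big|^{1/2}dt\le18\int_0^{1/4}1\wedge\sqrt{m(\varepsilon)/n}\,d\varepsilon .$$

Apply Theorem 1 with $K=\eta=1$, then Lemma 1 and subadditivity of the square root. The term $\log(1/\varepsilon)$ contributes $O(n^{-1/2})$. ∎

## D PROOF OF THEOREM 3

### D.1 UPPER BOUNDS

List the networks in order of word length. The profile of every admissible target is then at most $\Delta$. Integrating the tail bound of Theorem 1, with the identity as implementation map, gives the upper bound in (6).

Since $\Delta(m)=1/K$ for $m<\log2$, Lemma 1 gives $\mathcal J_n+n^{-1/2}\le C_K\mathcal I_n$. The upper bound in (5) follows.

### D.2 THE SHIFT ACTION

Enumerate $\mathsf G=\{g_0=\mathrm{id},g_1,\ldots\}$ by word length. Let $\mathcal X=[-1,1]^{\mathsf G}$, with metric $\sum_i2^{-i}|x_{g_i}-x'_{g_i}|$. Define a continuous action and a 1-Lipschitz readout by

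$$(f\cdot x)_g=x_{gf},\qquad h(x)=x_{\rm id}.$$

Then $h(g\cdot x)=x_g$, so the networks are the coordinate functions. We use the loss $\ell(t,y)=|\bar t-\bar y|$, where the bar clips to $[-1,1]$. Learners may therefore be assumed to take values in $[-1,1]$.

First take a single input with $x_{\rm id}=0$ and all other coordinates equal to $1/K$. The constants $0$ and $1/K$ are both admissible targets. Let the label take these two values with probabilities $\frac12\pm\frac1{4\sqrt n}$, in either order. Le Cam's two-point bound gives

$$\mathcal M_n\ge1/(CK\sqrt n). \tag{16}$$

### D.3 A PLANTED TREE

Consider a finite rooted tree in which each vertex of generation $j-1$ has $M_j$ children. The input $X=(\sigma_w)$ consists of independent uniform signs, one for each nonroot vertex. Choose $\nu_j\ge0$ with $\sum_j\nu_j\le\theta\le1/2$.

For a vertex $v$ with ancestral path $v_1,\ldots,v_j=v$, put $\mu_v=\sum_{i\le j}\nu_i\sigma_{v_i}$. Define $P_v$ by

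$$P_v(Y=y\mid X)=(1+y\mu_v(X))/2,\qquad y=\pm1 .$$

Inner products below are in $L^2(P_X)$.

**Lemma 4.** *Let $v$ be a uniformly random leaf and $S\sim P_v^n$. Every learner with values in $[-1,1]$ satisfies*

$$\mathbb E\langle\mu_v,\hat g\rangle\le2\sum_i\nu_i\sum_{j\ge i}\zeta_j,\qquad \zeta_j=M_j^{-\theta/(1+\theta)}\exp\Big(\frac{\theta n\nu_j^2}{2(1-\theta)^3}\Big).$$

*Proof.* Put $\Lambda(v)=\mathbb E_{P_v^n}\langle\mu_v,\hat g\rangle$, which vanishes at the root. Fix $v$ in generation $j-1$. For each child $w$,

$$Z_w=\frac{dP_w^n}{dP_v^n}=\prod_{i\le n}\big(1+z_i\sigma_w(X_i)\big),\qquad z_i=\frac{\nu_jY_i}{1+Y_i\mu_v(X_i)} .$$

Under $P_v^n$, the signs $\sigma_w(X_i)$ are independent of $(z_i)$. Conditionally on $(z_i)$, the $Z_w$ are therefore independent and identically distributed with mean one. Let $\bar Z$ be their average. Then

$$\frac1{M_j}\sum_w\Lambda(w)-\Lambda(v)=\mathbb E_{P_v^n}\Big[(\bar Z-1)\langle\mu_v,\hat g\rangle+\frac{\nu_j}{M_j}\sum_wZ_w\langle\sigma_w,\hat g\rangle\Big].$$

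Put $\zeta=M_j^{-1}\mathbb E(\sum_wZ_w^2)^{1/2}$. Conditional symmetrization gives $\mathbb E|\bar Z-1|\le2\zeta$. Bessel's inequality gives $\sum_w\langle\sigma_w,\hat g\rangle^2\le1$. The displayed increment is thus at most $2\zeta\sum_{i\le j}\nu_i$.

It remains to bound $\zeta$. Let $p=1+\theta$. The constraint $\sum_i\nu_i\le\theta$ gives both $|z_i|\le\theta$ and $|z_i|\le\nu_j/(1-\theta)$. By Taylor's formula,

$$\frac{(1+z_i)^p+(1-z_i)^p}2\le1+\frac{p\theta z_i^2}{2(1-\theta)}\le\exp\Big(\frac{p\theta\nu_j^2}{2(1-\theta)^3}\Big).$$

Since $p\le2$, Jensen's inequality gives $\zeta\le M_j^{-1}(M_j\mathbb EZ_w^p)^{1/p}\le\zeta_j$. Average over $v$ and sum over the generations. ∎

### D.4 FITTING THE TREE INTO THE WORD BALLS

Assume $K>1$ and fix $\theta\in(0,1/4]$. In the rest of this appendix, $C$ may depend on $K$ and $\theta$. Put

$$q=\frac{K^2-1}{K^2+1},\qquad D_j=\frac{q^{2j}}{K^2},\qquad a_j=(1-q)q^j .$$

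Then

$$\sum_{i>j}a_i^2=D_{j+1},\qquad\sum_{i>j}a_i=K\sqrt{D_{j+1}},\qquad\sqrt{D_{j-1}-D_j}=a_j/q . \tag{17}$$

**Entropy at each scale.** For $D>0$, define $\chi(D)=\sup_{\tau>0}[\psi(\tau)-D/(2\tau^2)]$. This function is convex and nonincreasing, with values in $[0,1]$. Write $\chi_j=\chi(D_j)$ and $d_j=\chi_j-\chi_{j-1}$. By the definition of $\psi$,

$$\varepsilon_k^2\le D_j\quad\Longrightarrow\quad n\chi_j\le\log V_k . \tag{18}$$

In particular $\chi_0=0$.

By convexity, $d_j/(D_{j-1}-D_j)$ is nondecreasing in $j$. So for each $\tau$ there is $l\in\{0,1,\ldots,\infty\}$ with

$$\sum_{j\ge1}\min\Big\{d_j,\frac{D_{j-1}-D_j}{2\tau^2}\Big\}=\chi_l+\frac{D_l}{2\tau^2}\ge\psi(\tau),$$

where $l=\infty$ is read as a limit. Integrating in $\tau$ and using (17) gives

$$\sum_{j\ge1}a_j\sqrt{2d_j}\ge q\,\mathcal I_n . \tag{19}$$

Moreover, (18) shows that $\Delta(nx)\ge\sqrt{D_j}$ for $x<\chi_j$. Hence

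$$\mathcal J_n\ge\sqrt{D_j}\,\chi_j^{2/3}. \tag{20}$$

**The tree.** Choose $A=A(K,\theta)\ge\log4$ so large that

$$8\sum_{j\ge i}e^{-\theta^2Aj/2}\le\theta a_i\qquad\text{for all }i\ge1. \tag{21}$$

Call a level $j\ge1$ *active* if $nd_j\ge Aj$. There are finitely many active levels. The inactive ones contribute at most $\sum_ja_j\sqrt{2Aj/n}\le C/\sqrt n$ to (19).

Build a tree with the root at level $0$ and one generation for each active level $j$, with branching number $M_j=\lfloor e^{nd_j}/2\rfloor\ge2$. It has at most $e^{n\chi_j}$ vertices at levels up to $j$. Indeed, the count is $1$ if none of these levels is active. Otherwise it is at most twice the product of their branching numbers.

Match the vertices, in order of level, with $g_0,g_1,\ldots$. Give the coordinate matched with $v$ the value

$$c_v=\sum_ia_i\sigma_{v_i}\in[-1,1],$$

where $i$ runs over the active levels on the path to $v$. Set all remaining coordinates to zero. This defines a finite input set $\mathcal X_0$ and an input law. Observing the input is equivalent to observing the signs.

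**Admissibility.** Let $v$ be a leaf. If $\varepsilon_k>0$, choose $j\ge0$ with $D_{j+1}\le\varepsilon_k^2\le D_j$. By (18), every vertex at a level up to $j$ is matched with an element of $B_k$. If $w$ is the deepest such vertex on the path to $v$, then (17) gives

$$\|c_v-c_w\|_{(K)}\le\sqrt{D_{j+1}}\le\varepsilon_k .$$

If $\varepsilon_k=0$, then (18) applies to every $j$, and $c_v\in\mathcal H_k$. Thus every leaf gives an admissible target.

### D.5 THE EXCESS RISK

Go through the active levels in increasing order, setting $\nu_j=(1-\theta)^3\sqrt{2d_j}$ until the total reaches $\theta$. If this happens at level $j_*$, reduce $\nu_{j_*}$ so that the total is exactly $\theta$. Set all other $\nu_j$ to zero, and put $W=\sum_ja_j\nu_j$.

At an active level, $M_j\ge e^{nd_j}/4$. Since $(1+\theta)(1-\theta)^3\le1-\theta$,

$$\zeta_j\le4\exp\Big(-\frac{\theta^2nd_j}{1+\theta}\Big)\le4e^{-\theta^2Aj/2}.$$

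Lemma 4 and (21) give $\mathbb E\langle\mu_v,\hat g\rangle\le\theta W$. Under $P_v$, we have $L[g]=1-\langle\mu_v,g\rangle$ for $|g|\le1$, and $\langle\mu_v,c_v\rangle=W$. Therefore

$$\mathcal M_n\ge(1-\theta)W. \tag{22}$$

If the total reaches $\theta$ at $j_*$, the levels $j\ge j_*$ contribute at most $\sqrt2\,q^{j_*}$ to (19). We bound this in two ways. First, $W\ge\theta a_{j_*}$, so $q^{j_*}\le CW$. Second, (20) gives

$$\theta\le\sum_{j\le j_*}\sqrt{2\chi_j}\le\sqrt2\sum_{j\le j_*}(K\mathcal J_nq^{-j})^{3/4}\le C(\mathcal J_nq^{-j_*})^{3/4},$$

so $q^{j_*}\le C\mathcal J_n$. Whether or not the total reaches $\theta$, (19) now yields

$$W\ge(1-\theta)^3q\,\mathcal I_n-Cn^{-1/2}-C\min\{W,\mathcal J_n\}.$$

Take $\theta=\eta/4$ and bound the minimum by $\mathcal J_n$. With (22), this proves the lower bound in (6).

Next take $\theta=1/4$ and bound the minimum by $W$. This gives $\mathcal I_n\le C_K(\mathcal M_n+n^{-1/2})$, and (16) then proves the lower bound in (5).

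Finally let $K=1$. The lower bound in (6) is trivial. A pair admissible for $K=2$ and the law $\varepsilon_k/2$ is admissible for $K=1$ and the law $\varepsilon_k$. Halving the law halves $\mathcal I_n$, so (5) follows from the case $K=2$. ∎

## E PROOF OF THEOREM 4

Write $v_j=\sqrt{\log V_j/n}$, and let $k$ be the least index with $v_k\ge\varepsilon_k$. It exists because $\mathsf G$ is infinite, and the hypothesis gives $k\ge2$. By the choice of $k$,

$$\min_j(\varepsilon_j+v_j)\le2\min\{\varepsilon_{k-1},v_k\}.$$

Put $t=c_0\min\{\varepsilon_{k-1},v_k\}$, where $c_0\le1/2$ is a small universal constant.

Use the shift action of Appendix D.2 with $Y\equiv1$. Choose $g_*\in B_k\setminus B_{k-1}$ and set $x_{g_*}=t$. Let the coordinates indexed by $B_k\setminus\{\mathrm{id},g_*\}$ be independent uniform signs, and let all others vanish. Take $\mathcal X_0$ to be the support of this law.

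The target $c\equiv t$ lies in $\mathcal H_k$ and is within $t\le\varepsilon_{k-1}$ of the depth-zero network. It is therefore admissible. Since $L[f]=1-\mathbb Ef$ for every network $f$, all networks other than $c$ have excess risk exactly $t$.

We use the standard binomial lower bound: for $0\le t\le1/2$, the mean of $n$ independent signs exceeds $t$ with probability at least $c_1e^{-C_1nt^2}$, where $c_1,C_1>0$ are universal. For small $c_0$, this is at least $c_1/V_k$. There are $V_k-2\ge V_k/3$ independent sign coordinates. So with probability at least $1-e^{-c_1/3}$, one of them has strictly smaller empirical risk than $c$.

On this event, no ERM of depth at least $k$ equals $c$. No network of smaller depth equals $c$ either. Hence every ERM, at every depth, has excess risk $t$. ∎
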